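# Linear Predictive Structures for Latent Labels: Rate Optimality, and Dimension-Free Recovery from Unlabeled Data under Known Divisible Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning from auxiliary problems rests on two hopes: that the tasks of interest share a low-dimensional linear structure, and that unlabeled data reveal it. We study both for labels that are related to the input only through a latent variable. First, in every such model, a linear predictor on the principal components of suitably weighted predictors attains the minimax squared error of a learner who knows the model, up to a universal constant. Second, suppose that the input is the latent variable plus known infinitely divisible noise, or a vector of Poisson counts. Let two models have input distributions within $\tau$ in total variation, and raise the noise level by a factor $1+\delta$. Then each label of one model is reproduced within $2\tau^{\delta/13}$ by a linear functional of the other model's posterior, and within $14/\sqrt{\delta\log(1/\tau)}$ by a label of the other model. These bounds hold in every dimension and for arbitrary latent distributions, and the second is sharp in $\tau$. At the raised noise level, a well-fitting model can therefore replace the true one, however wrong its latent variables are. A polynomially accurate fit gives a guarantee polynomially related to the oracle's, and an exponentially accurate fit gives the oracle's rate. The results are statistical, and we make no claim of computational efficiency.

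## 1. Introduction

A standard way to use unlabeled data is to learn features from them and then fit a linear predictor to a few labels. An early form of this idea is the structural learning method of Ando and Zhang (2005). It creates many auxiliary problems from unlabeled data and keeps the principal components of their predictors. Their analysis shows that a shared structure can be estimated if it exists. They leave open why a low-dimensional linear structure should be the right thing to seek, and why the structure found in unlabeled data should suit the target task.

Two lines of work address these questions. The first assumes an identifiable generative model, as in Castelli and Cover (1995), and recovers its latent structure. This is a demanding route. Without separation, the rate of recovery under Gaussian noise is logarithmic already in one dimension (Carroll and Hall, 1988; see Nguyen and Wei, 2026, for a recent account). In high dimension, very different latent distributions can generate almost the same data.

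The second line assumes two conditionally independent views of each example (Ando and Zhang, 2007; Lee et al., 2021; HaoChen et al., 2021). Spectral features of the two views are known to be minimax among linear representations for approximately view-invariant targets (Johnson et al., 2023). This does not say whether a nonlinear learner could do much better. A single Gaussian or Poisson observation can be split into two views, but each retains only half of the signal (Neufeld et al., 2024). For topic models, Tosh et al. (2021) and Luo et al. (2023) recover polynomial functions of the topic proportions in posterior mean, under anchor word or rank conditions.

This paper takes as its object the set of all good predictors that a model admits, and proves two facts about it. The first is that linear structures lose only a constant factor. For every joint distribution of a latent variable and an input, no algorithm improves the worst-case rate of principal component analysis on the predictor space. The closest results concern Gaussian sequence models. Donoho et al. (1990) obtain a constant factor for orthosymmetric, quadratically convex sets. The results without such symmetry that we know lose logarithmic factors (Javanmard and Zhang, 2012; Juditsky and Nemirovski, 2018).

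The second fact is that, under known divisible noise and after a slight increase of the noise level, this set of predictors is a stable function of the unlabeled distribution. The bounds involve no dimension, rank, separation or moment. The proof extrapolates from noise that we can simulate to noise that we cannot. This idea is related to simulation-extrapolation (Cook and Stefanski, 1994), and to the complex-analytic treatment of population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017). To our knowledge, the resulting stability theorem is new.

Section 2 formulates the problem and states the first fact. Section 3 gives an algorithm that finds the structure. Section 4 states the second fact and derives semi-supervised guarantees. Section 5 discusses what remains open. The longer proofs are in Appendices A and B.

## 2. The Structural Learning Problem for Latent Labels

Throughout, spaces are standard Borel, functions are measurable, and $c,C$ are positive universal constants. For a signed measure $\lambda$, we write $\|\lambda\|_1=\sup_{|f|\le1}\int f\,d\lambda$.

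### 2.1 The hypothesis space of a latent variable model

Let $(\theta,Z)$ be any random pair, where $\theta$ is latent and the input $Z$ has distribution $P$. A *latent label* is a variable $Y\in\{-1,1\}$ that is independent of $Z$ given $\theta$. It is described by $g(\theta)=\mathbf E[Y\mid\theta]$, and its optimal predictor is
$$\eta_g(z)=\mathbf E[g(\theta)\mid Z=z].$$
We fix a version of the posterior, so that $\eta_g$ is defined everywhere. Nothing is assumed about $g$. The hypothesis space of the model is
$$\mathcal H=\{\eta_g:|g|\le1\}.$$

**Definition 1** *The oracle risk is*
$$R_n(\mathcal H,P)=\inf_{\hat\eta}\sup_{\eta\in\mathcal H}\mathbf E\|\hat\eta-\eta\|_{L^2(P)}^2,$$
*where $\hat\eta$ is any estimator that knows the model and sees $n$ independent pairs $(Z_i,Y_i)$ with $Z_i\sim P$ and $\mathbf E[Y_i\mid Z_i]=\eta(Z_i)$. The structural risk of a function class $\mathcal F$ is*
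$$S_n(\mathcal F,P)=\inf_V\Big[\frac{\dim V}{n}+\sup_{\eta\in\mathcal F}\operatorname{dist}(\eta,V)^2\Big],$$
*where $V$ ranges over finite-dimensional subspaces of $L^2(P)$.*

### 2.2 Linear structures are sufficient

Given a feature space $V$ with orthonormal basis $\phi_1,\dots,\phi_h$, consider the linear predictor
$$\hat\eta_V=\sum_{j=1}^h\Big(\frac1n\sum_{i=1}^nY_i\phi_j(Z_i)\Big)\phi_j .$$
Each coefficient is unbiased for $\langle\eta,\phi_j\rangle$ and has variance at most $1/n$. Hence
$$\mathbf E\|\hat\eta_V-\eta\|^2\le h/n+\operatorname{dist}(\eta,V)^2.\tag{1}$$

**Theorem 2** *For every joint distribution of $(\theta,Z)$ and every $n\ge1$,*
$$c\,S_n(\mathcal H,P)\le R_n(\mathcal H,P)\le S_n(\mathcal H,P).$$

The proof is in Appendix A. The theorem turns the low-dimensional structure from an assumption into a consequence of learnability. If any method learns all latent labels to squared error $\epsilon$ from $n$ examples, then $O(n\epsilon)$ features represent all of them to squared error $O(\epsilon)$.

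The same features serve any number of classes. Let the class probabilities given $\theta$ be $g_y$, and apply $\hat\eta_V$ to each class indicator. The variances sum to at most $h/n$. The squared biases sum to the mean of $\operatorname{dist}(\eta_{g_\sigma},V)^2$, where $g_\sigma=\sum_y\sigma_yg_y$ for independent random signs $\sigma_y$, and $|g_\sigma|\le1$.

## 3. Algorithms

Ando and Zhang (2005) extract the structure by an SVD of many predictors. We show that this is always nearly optimal, provided that poorly represented predictors receive more weight. The weighting is the sequential scheme for D-optimal design (Kiefer and Wolfowitz, 1960; Wynn, 1970). Below, $\eta\otimes\eta$ is the operator $u\mapsto\langle\eta,u\rangle\eta$ on $L^2(P)$.

> **Input:** a class $\mathcal F$ of predictors, a distribution $P$, and $n$.
>
> **Initialize:** $M=0$ and $\alpha=1/(2n^2)$.
>
> **While** some $\eta\in\mathcal F$ has $n\langle\eta,(I+M)^{-1}\eta\rangle>1+\operatorname{tr}M(I+M)^{-1}$, replace $M$ by $(1-\alpha)M+\alpha n\,\eta\otimes\eta$.
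>
> **Output:** the span $V$ of the eigenvectors of $M$ with eigenvalue at least $1$.

*Figure 1: Weighted SVD on the predictor space.*

**Proposition 3** *Suppose that $\mathcal F$ consists of functions bounded by $1$ and contains the constant $1$. The algorithm stops after at most $4n^3$ updates, and*
$$\frac{\dim V}{n}+\sup_{\eta\in\mathcal F}\operatorname{dist}(\eta,V)^2\le6S_n(\mathcal F,P).$$

**Proof** We always have $0\le\log\det(I+M)\le\operatorname{tr}M\le n$. Consider this potential as a function of the step size. Its derivative at zero exceeds $1$, and its second derivative is at least $-\|n\,\eta\otimes\eta-M\|_{HS}^2\ge-2n^2$. Each update therefore gains at least $1/(4n^2)$.

At termination, let $t=\operatorname{tr}M(I+M)^{-1}$. Then $\dim V\le2t$. Since $(I+M)^{-1}\succeq I/2$ on $V^\perp$, every $\eta\in\mathcal F$ satisfies $n\operatorname{dist}(\eta,V)^2\le2(t+1)$. If $\Pi$ projects onto any subspace $V'$, then
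$$t\le\operatorname{tr}\Pi+\operatorname{tr}(I-\Pi)M\le\dim V'+n\sup_{\eta\in\mathcal F}\operatorname{dist}(\eta,V')^2 .$$
Thus $t\le nS_n$. Finally, $S_n\ge1/n$ because $1\in\mathcal F$. ∎

## 4. Semi-supervised Learning

So far the model was known. We now suppose that we only have some model that fits the unlabeled data.

### 4.1 Divisible noise

Some restriction on the noise is necessary. Any input distribution is fitted exactly by taking $\theta$ equal to the input, and also by taking $\theta$ constant. The first model admits every predictor, and the second only constants.

**Definition 4** *Fix $\delta\in(0,1)$. A divisible noise model generates an observation $X$ and a slightly noisier input $Z$ from $\theta$ in one of two ways.*

- *Additive noise. The latent variable lies in a Polish abelian group, such as $\mathbb R^d$ or $\mathbb Z_q^d$. We know probability measures $(\rho_t)_{t\ge0}$ on the group with $\rho_s*\rho_t=\rho_{s+t}$. Then $X=\theta+\xi$ and $Z=X+\xi'$, where $\xi\sim\rho_1$ and $\xi'\sim\rho_\delta$ are independent of each other and of $\theta$.*
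- *Counts. Here $\theta\in[0,\infty)^d$, and $X$ has independent Poisson coordinates with means $\theta_1,\dots,\theta_d$. The input $Z$ keeps each counted token independently with probability $1/(1+\delta)$.*

The first case includes Gaussian noise with any covariance, Laplace, Student and stable noise, and independent bit flips with probability below $1/2$. The second includes every bag-of-words topic model with Poisson document lengths. In both cases the learner can produce $Z$ from $X$.

A model is now an arbitrary distribution $\mu$ for $\theta$. Write $P_\mu^X$ and $P_\mu$ for the distributions of $X$ and $Z$. Write $\eta_g^\mu$ and $\mathcal H_\mu$ for the predictors and the hypothesis space based on $Z$. To compare two models, we use the signed measure
$$\lambda_g^\mu=\eta_g^\mu\,P_\mu .$$
The joint distribution of $(Z,Y)$ is $(P_\mu\pm\lambda^\mu_g)/2$ on $\{Y=\pm1\}$.

Unlabeled data do not determine $\mu$ stably. Take standard Gaussian noise in $\mathbb R^d$, let $\mu$ be uniform on the scaled basis vectors $te_1,\dots,te_d$, and let $\nu$ be concentrated at $0$. The $\chi^2$-divergence of $P^X_\mu$ from $P^X_\nu$ is $(e^{t^2}-1)/d$. For $t^2=\frac12\log d$ it tends to zero, while the two latent distributions move infinitely far apart.

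### 4.2 Unlabeled data determine the hypothesis space

**Theorem 5** *Let $\mu,\nu$ be any two latent distributions in the same divisible noise model, with $\|P_\mu^X-P_\nu^X\|_1\le\tau$ and $0<\tau<1$. Let $|g|\le1$.*

*(a) There is $\tilde g$ with $\|\tilde g\|_{L^2(\nu)}\le1$ such that*
$$\|\lambda_g^\mu-\lambda_{\tilde g}^\nu\|_1\le2\tau^{\delta/13}.$$

*(b) There is $\tilde g$ with $|\tilde g|\le1$ such that*
$$\|\lambda_g^\mu-\lambda_{\tilde g}^\nu\|_1\le\frac{14}{\sqrt{\delta\log(1/\tau)}}.$$

*(c) The dependence on $\tau$ in (b) is optimal. For standard Gaussian noise on $\mathbb R$ and every $\tau\le e^{-2}$, there are $\mu,\nu,g$ as above for which every $|\tilde g|\le1$ has error at least $c/\sqrt{\log(1/\tau)}$.*

The proof is in Appendix B. Part (a) says that every true label is approximately a linear functional of the fitted posterior. For example, if $\nu$ has $k$ atoms, its $k$ posterior probabilities are adequate features for all labels. This holds even if the fitted components do not correspond to true ones. Part (b) applies in both directions, so the two models admit nearly the same supervised problems. By part (c), the rate in $\tau$ for arbitrary dimension is the rate on the real line.

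### 4.3 Learning through a fitted model

Given a fitted model $\nu$, we create auxiliary problems as follows. Draw $\theta\sim\nu$ and two conditionally independent inputs $Z,Z'$, and predict a bounded function of $Z'$ from $Z$. The resulting predictors form the class
$$\mathcal A_\nu=\{z\mapsto\mathbf E_\nu[f(Z')\mid Z=z]:|f|\le1\}\subseteq\mathcal H_\nu .$$
The true data never supply such a second view.

**Theorem 6** *In a divisible noise model, let $\mu$ be unknown and put $R_n=R_n(\mathcal H_\mu,P_\mu)$. The learner receives $\nu$ with $\|P_\mu^X-P_\nu^X\|_1\le\tau<1$, and $n$ independent examples $(Z_i,Y_i)$ of any latent label.*

*(a) Suppose that $\tau\le n^{-7/\delta}$. Let $V$ be the output of Figure 1 on $(\mathcal A_\nu,P_\nu)$. A minimizer of the training error over $\{\operatorname{sign}v:v\in V\}$ has expected classification error at most $CR_n^{1/4}$ above the Bayes error for $Z$.*

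*(b) Suppose that $\tau\le n^{-2}$. Let $V$ be the output of Figure 1 on $(\mathcal H_\nu,P_\nu)$. Form $\hat\eta_V$ with a basis orthonormal under $P_\nu$, and clip it to $[-1,1]$. Its expected squared error under $P_\mu$ is at most*
$$C\Big(R_n+\frac1{\sqrt{\delta\log(1/\tau)}}\Big).$$
*In particular, it is at most $CR_n$ when $\tau\le e^{-n^2/\delta}$.*

The benchmark is the oracle risk of the particular true model, which the learner need not know. By (a), whenever the oracle can reach squared error $\epsilon^4$, the auxiliary problems give excess classification error $O(\epsilon)$ from the same number of labels.

Unlabeled data are used only for density estimation. Suppose that one of $2^B$ candidate models is within $\tau/6$ of $P^X_\mu$, as when the latent generator has a $B$-bit description. The minimum distance estimate (Devroye and Lugosi, 2001, Chapter 6) then finds a suitable $\nu$ with probability $1-\beta$ from $O((B+\log(2/\beta))/\tau^2)$ unlabeled examples. For fixed $\delta$, part (a) thus needs polynomially many.

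The added noise can be dispensed with when the examples already vary in quality.

**Corollary 7** *Consider additive noise, and let every input, labeled or not, be $(t,\theta+\xi_t)$. Here $t$ is uniform on $[1,2]$ and independent of $\theta$, and $\xi_t\sim\rho_t$. If the input distributions under $\mu$ and $\nu$ are within $\tau$, then Theorems 5(b) and 6(b) hold for these same inputs with error term $C(\log(1/\tau))^{-1/3}$, the latter again for $\tau\le n^{-2}$.*

## 5. Discussions

For latent labels, the two premises of structural learning are theorems. A linear structure is rate optimal in every model. Under known divisible noise, any accurate model of the unlabeled data contains this structure at a slightly higher noise level. Figure 2 compares this goal with the usual one.

Several questions remain. We do not know whether a dimension-free bound holds at one fixed noise level with $\delta=0$, or whether the exponent $1/4$ in Theorem 6(a) is optimal. The constant in Theorem 2 is very small, and we have not optimized it. Both fitting $\nu$ and searching over $\mathcal F$ in Figure 1 may be computationally hard.

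| | identifying the model | learning the structure |
|---|---|---|
| object | latent distribution $\mu$ | hypothesis space $\mathcal H_\mu$ |
| dimension-free stability | fails | holds for each $\delta>0$ |
| polynomial accuracy in $\tau$ | needs further assumptions | holds for linear prediction |
| fitted latent variables | must be correct | may be wrong |

*Figure 2: Two uses of unlabeled data under known divisible noise.*

## Appendix A. Analysis of Linear Structures

The upper bound in Theorem 2 is (1). For the lower bound, we use that each finite-dimensional projection of $\mathcal H$ is a zonoid, and so has volume comparable to that of an enclosing ellipsoid. This fact is classical (Lewis, 1978; Ball, 1991), and we include its proof.

**Lemma 8** *Let $a=a(\theta)$ be an integrable random vector in $\mathbb R^D$. Suppose that $K=\{\mathbf E[g(\theta)a]:|g|\le1\}$ spans $\mathbb R^D$. Then some centered ellipsoid $\mathcal E\supseteq K$ satisfies $\operatorname{vol}K\ge3^{-D}\operatorname{vol}\mathcal E$.*

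**Proof** The map $A\mapsto\mathbf E|Aa|$ is a norm on matrices, so it attains a minimum on $\{\det A=1\}$. The claim is invariant under invertible linear maps. We may therefore assume that the identity is a minimizer and that $\mathbf E|a|=1$.

Differentiating along traceless directions gives $\mathbf E[aa^T/|a|]=I/D$. Let $b$ be distributed as $a/|a|$ under the measure weighted by $|a|$. Then $\mathbf Ebb^T=I/D$, and the support function of $K$ is
$$\mathbf E|\langle b,u\rangle|\le|u|/\sqrt D.$$
So $K$ lies in the ball $\mathcal E$ of radius $D^{-1/2}$, whose volume is at most $(\sqrt{2\pi e}/D)^D$.

For independent copies $b_1,\dots,b_D$, the volume formula for zonoids (Vitale, 1991) states that
$$\operatorname{vol}K=\frac{2^D}{D!}\mathbf E|\det(b_1,\dots,b_D)|.$$
The determinant is at most $1$ in absolute value, and its mean square is $D!\det(\mathbf Ebb^T)=D!/D^D$. Hence $\operatorname{vol}K\ge(2/D)^D$. Finally, $2/\sqrt{2\pi e}>1/3$. ∎

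**Proof of Theorem 2** Define
$$d_h=\inf_{\dim V\le h}\ \sup_{\eta\in\mathcal H}\operatorname{dist}(\eta,V),$$
so that $d_0=1$. Let $N\ge1$ be the least integer with $d_N^2<N/n$, and put $r=\sqrt{N/n}$. Then
$$S_n\le2r^2,\qquad d_N<r,\qquad d_{N-1}\ge r/\sqrt2 .$$
We construct $e^{10N}$ predictors whose mutual distances are all of order $r$.

*Step 1: a finite-dimensional projection.* Choose $\eta_1,\dots,\eta_N\in\mathcal H$ whose parallelepiped has at least $0.9$ times the supremal volume. This supremum is positive because $d_{N-1}>0$. Replacing one vector at a time shows that each $\eta_j$ is at distance at least $0.9d_{N-1}\ge r/2$ from the span of the others. The dual basis $u_1,\dots,u_N$ of their span therefore satisfies $\|u_j\|\le2/r$.

Take a subspace of dimension at most $N$ that is within $r$ of every member of $\mathcal H$, and add $\eta_1,\dots,\eta_N$ to it. Let $\Pi$ project onto the resulting space, and let $K=\Pi\mathcal H$. Then
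$$\|\eta-\Pi\eta\|\le r\quad\text{for all }\eta\in\mathcal H.\tag{2}$$
The set $K$ contains every $\eta_j$, and its span has dimension $D\le2N$. In the coordinates of an orthonormal basis $\phi=(\phi_1,\dots,\phi_D)$ of this span, $\Pi\eta_g=\mathbf E[g(\theta)a]$ with $a=\mathbf E[\phi(Z)\mid\theta]$. Let $\mathcal E$ be the ellipsoid given by Lemma 8.

*Step 2: the ellipsoid has many long axes.* Let $F$ be the span of its semi-axes longer than $r/4$, and let $q=\dim F$. Every point of $\mathcal E$ is within $r/4$ of $F$. By the Cauchy–Schwarz inequality for the nuclear norm, the matrix
$$B_{ij}=\langle u_i,(I-\Pi_F)\eta_j\rangle$$
has nuclear norm at most $N(2/r)(r/4)=N/2$. It differs from the identity by a matrix of rank at most $q$, so at least $N-q$ of its singular values are at least $1$. Hence $q\ge N/2$.

*Step 3: a local packing.* Obtain $\mathcal E'$ from $\mathcal E$ by shortening the long semi-axes to $r/4$. The function $x\mapsto\operatorname{vol}(K\cap(x+\mathcal E'))$ vanishes outside $2\mathcal E$, and its integral is $\operatorname{vol}K\cdot\operatorname{vol}\mathcal E'$. Thus some set $\Omega=K\cap(x+\mathcal E')$ satisfies
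$$\operatorname{vol}\Omega\ge6^{-D}\operatorname{vol}\mathcal E'.$$

Put $\kappa=(72e^{10})^{-2}$. Choose a maximal set $y_1,\dots,y_m\in\Omega$ whose projections on $F$ are at least $\kappa r/4$ apart. Then $\Omega$ is covered by $m$ translates of $(\kappa\Pi_F\mathcal E')\times\Pi_{F^\perp}\mathcal E'$. Since $\Pi_F\mathcal E'\times\Pi_{F^\perp}\mathcal E'\subseteq\sqrt2\,\mathcal E'$, comparing volumes gives
$$m\ge\kappa^{-q}(6\sqrt2)^{-D}\ge\kappa^{-N/2}72^{-N}=e^{10N}.$$

*Step 4: testing.* Choose $\zeta_i\in\mathcal H$ with $\Pi\zeta_i=y_i$. The diameter of $\Omega$ is at most $r/2$, so (2) gives, for $i\ne j$,
$$(\kappa r/4)^2\le\|\zeta_i-\zeta_j\|^2\le17r^2/4 .$$
Consider the regression functions $\zeta_i/2\in\mathcal H$. For two $\pm1$ variables with means $s,t\in[-1/2,1/2]$, the Kullback–Leibler divergence is at most $\frac43(s-t)^2$. The divergence between any two of the $m$ sample distributions is therefore at most $\frac{17}{12}nr^2\le\frac32N$.

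By Fano's inequality, every rule for guessing a uniformly chosen index fails with probability at least
$$1-\frac{3N/2+\log2}{10N}\ge\frac12.$$
Rounding an estimator to the nearest $\zeta_i/2$ is such a rule. It can fail only if the estimation error is at least $\kappa r/16$. We conclude that
$$R_n\ge\kappa^2r^2/512\ge\kappa^2S_n/1024.\qquad\blacksquare$$

## Appendix B. Analysis of Semi-supervised Learning

For a bounded function $f$, write
$$m_f(\theta)=\mathbf E[f(Z)\mid\theta].$$
This function depends on the noise but not on the latent distribution, and $\int f\,d\lambda_g^\mu=\int g\,m_f\,d\mu$.

The key lemma says that the distribution of one observation determines all product statistics of any number of independent views.

**Lemma 9** *Under the assumptions of Theorem 5, for every $k\ge1$ and all $f_0,\dots,f_k$ with values in $[-1,1]$,*
$$\Big|\int m_{f_0}\cdots m_{f_k}\,d(\mu-\nu)\Big|\le2\tau^{\delta/(2\pi k)}.$$

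**Proof** Fix an integer $L$. Given $\theta$, we build $Z$ from $L$ independent, identically distributed pieces. For additive noise, $Z$ is $\theta$ plus $L$ pieces with distribution $\rho_{(1+\delta)/L}$. For counts, $Z$ is the sum of $L$ Poisson vectors with mean $\theta/((1+\delta)L)$.

For $b\in[0,1]$, run the following chain for $k$ steps. At each step, every piece is independently kept with probability $b$ and is otherwise redrawn. Let $Z_0,\dots,Z_k$ be the successive inputs, and define
$$\Phi(b)=\mathbf E_\mu\prod_{i=0}^kf_i(Z_i)-\mathbf E_\nu\prod_{i=0}^kf_i(Z_i).$$
This is a polynomial in $b$, and $\Phi(0)$ is the quantity that we want to bound.

*A bound on the complex unit disc.* Fix $\theta$. On the $L^2$ space of the pieces, the transition operator is
$$U_b=\bigotimes_{j=1}^L\big(E_j+b(I-E_j)\big),$$
where $E_j$ averages over piece $j$. Each $E_j$ is an orthogonal projection, so $\|U_b\|\le1$ for complex $|b|\le1$. Regard the $f_i$ as multiplication operators, which are also contractions. The conditional expectation of the product is then
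$$\langle1,f_0U_bf_1U_b\cdots U_bf_k1\rangle,$$
which has modulus at most $1$. Thus $|\Phi|\le2$ on the closed unit disc.

*A bound on a short interval.* Let $a=1-\delta/(2k)$ and $b\in[a,1]$. First draw the pattern of redrawings, which is independent of $\theta$. We claim that for most patterns, $(Z_0,\dots,Z_k)$ can be generated from $X$ without knowing $\theta$.

For additive noise, let $\ell$ be the number of pieces that are never redrawn. If $s=\ell(1+\delta)/L>1$, then $\theta$ plus these pieces can be generated as $X$ plus independent noise from $\rho_{s-1}$. The remaining pieces have a known distribution and can be simulated. The variable $\ell$ is binomial with success probability $b^k\ge1-\delta/2>1/(1+\delta)$.

For counts, assigning the tokens of $X$ at random produces $\lfloor(1+\delta)L\rfloor$ independent pieces with the required distribution. The chain uses $L+\operatorname{Bin}(kL,1-b)$ pieces, and the mean of this number is at most $(1+\delta/2)L$.

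In both cases the simulation fails with probability at most its value $e_L$ at $b=a$, and $e_L\to0$ by the law of large numbers. For each successful pattern, the product is a randomized function of $X$ bounded by $1$. Therefore
$$|\Phi(b)|\le\tau+2e_L\qquad\text{for }a\le b\le1 .$$

*Interpolation.* Since $\log|\Phi|$ is subharmonic, the two-constants theorem gives
$$|\Phi(0)|\le(\tau+2e_L)^\omega\,2^{1-\omega},$$
where $\omega$ is the harmonic measure of $[a,1]$ in the slit disc, seen from $0$.

To compute $\omega$, put $\sigma=(1-a)/(1+a)$ and $w=(1-b)/(1+b)$. The map $b\mapsto\sqrt{w^2-\sigma^2}$ takes the slit disc onto the right half-plane. It takes the slit to $[-i\sigma,i\sigma]$ and the origin to $\sqrt{1-\sigma^2}$. Hence
$$\omega=\frac2\pi\arcsin\sigma\ge\frac{1-a}{\pi}=\frac{\delta}{2\pi k}.$$
Since $\Phi(0)$ does not depend on $L$, letting $L\to\infty$ completes the proof. ∎

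From now on, let $\gamma=2\tau^{\delta/(2\pi)}$ be the bound for $k=1$.

**Proof of Theorem 5** Let $\mathcal G$ be either the unit ball of $L^2(\nu)$ or its subset $\{|\tilde g|\le1\}$. Both are convex and weakly compact. The expression $\int gm_f\,d\mu-\int\tilde gm_f\,d\nu$ is affine in each of $f$ and $\tilde g$, and weakly continuous in $\tilde g$. The minimax theorem gives
$$\min_{\tilde g\in\mathcal G}\|\lambda_g^\mu-\lambda_{\tilde g}^\nu\|_1=\sup_{|f|\le1}\Big[\int gm_f\,d\mu-\max_{\tilde g\in\mathcal G}\int\tilde gm_f\,d\nu\Big].\tag{3}$$

(a) For the unit ball, the bracket is at most $\|m_f\|_{L^2(\mu)}-\|m_f\|_{L^2(\nu)}$. By Lemma 9 with $k=1$, this is at most $\sqrt\gamma\le2\tau^{\delta/13}$.

(b) For the smaller set, the bracket is at most $\int|m_f|\,d(\mu-\nu)$. We treat the absolute value by polynomial approximation, as is usual for nonsmooth functionals (Cai and Low, 2011). Put $\Lambda=\delta\log(1/\tau)$ and $J=\lfloor\sqrt\Lambda/7\rfloor$. The claim is trivial if $J=0$.

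For $J\ge1$, truncate at $j=J$ the Chebyshev expansion
$$|x|=\frac2\pi+\frac4\pi\sum_{j\ge1}\frac{(-1)^{j-1}}{4j^2-1}T_{2j}(x).$$
The error on $[-1,1]$ is at most $2/(\pi(2J+1))$. The absolute values of the coefficients of $T_{2j}$ sum to at most $(1+\sqrt2)^{2j}\le6^j$. Those of the truncated series therefore sum to at most $2\cdot6^J$. Applying Lemma 9 to each even power of $m_f$, and using $\Lambda\ge49J^2$, we obtain
$$\Big|\int|m_f|\,d(\mu-\nu)\Big|\le\frac4{\pi(2J+1)}+4\cdot6^Je^{-\Lambda/(4\pi J)}\le\frac4{\pi(2J+1)}+4e^{-2J}\le\frac2{J+1}\le\frac{14}{\sqrt\Lambda}.\tag{4}$$

(c) Let $k=\lceil\sqrt{2\log(1/\tau)}\rceil\ge2$. Bernstein's theorem (see Cai and Low, 2011) states that every polynomial of degree $k$ is at uniform distance at least $c/k$ from $|x|$ on $[-1,1]$. By symmetrization, the same holds for trigonometric polynomials of degree $k$ and the function $|\cos\theta|$. By the Hahn–Banach theorem, there are probability measures $\mu_0,\nu_0$ on $[0,2\pi)$ whose Fourier coefficients agree up to order $k$, with
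$$\int|\cos\theta|\,d(\mu_0-\nu_0)\ge c/k.$$

Let $\mu$ and $\nu$ be their averages over the shifts $0,2\pi,\dots,2\pi(m-1)$. As $m\to\infty$, the distance $\|P^X_\mu-P^X_\nu\|_1$ tends to the $L^1[0,2\pi]$ norm of the periodization of $(\mu_0-\nu_0)*N(0,1)$. This limit is immediate for a compactly supported function, and follows in general by $L^1$ approximation. By its Fourier series, the periodization has norm at most
$$4\sum_{j>k}e^{-j^2/2}<e^{-k^2/2}\le\tau.$$
Fix $m$ large enough that the distance is at most $\tau$.

Take $f(z)=\cos z$, so that $m_f(\theta)=e^{-(1+\delta)/2}\cos\theta$, and take $g=\operatorname{sign}\cos\theta$. The bracket in (3) is then at least $c/(ek)$. ∎

**Proof of Theorem 6** Write $P=P_\mu$ and $Q=P_\nu$. Since $Z$ is generated from $X$, we have $\|P-Q\|_1\le\tau$. In both parts $\tau\le n^{-2}$. Theorem 2 gives $c/n\le R_n\le1$. We begin with two comparisons.

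First, fix a regression function and an estimator, both with values in $[-1,1]$. Replacing $P$ by $Q$ in the sample and in the loss changes the risk by at most $2n\tau+2\tau\le4/n$. Apply Theorem 2 to the joint distribution with input marginal $Q$ and the posterior of $\mu$. This gives
$$S_n(\mathcal H_\mu,Q)\le C\,R_n(\mathcal H_\mu,Q)\le C\,R_n.\tag{5}$$

Second, suppose that $|\eta|,|\eta'|\le1$ and $\|\eta P-\eta'Q\|_1\le\epsilon$. Then $\|\eta-\eta'\|_{L^2(Q)}^2\le2(\epsilon+\tau)$. With distances taken in $L^2(Q)$, every subspace $V$ satisfies
$$\operatorname{dist}(\eta,V)^2\le2\operatorname{dist}(\eta',V)^2+4(\epsilon+\tau),\tag{6}$$
and the same holds with $\eta$ and $\eta'$ exchanged.

(a) The members of $\mathcal A_\nu$ are the functions $\eta^\nu_{m_f}$. By Lemma 9 with $k=1$,
$$\|\lambda^\mu_{m_f}-\lambda^\nu_{m_f}\|_1\le\gamma\le2/n.$$
Hence (5) and (6) give $S_n(\mathcal A_\nu,Q)\le CR_n$. Let $h=\dim V$ and $\Delta=\sup_{\eta'\in\mathcal A_\nu}\operatorname{dist}(\eta',V)$. Proposition 3 yields
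$$h/n+\Delta^2\le CR_n.$$

Let $\eta=\eta_g^\mu$ be the target. Take any $|u|\le1$ that is orthogonal to $V$ under $Q$. Then
$$\int m_u^2\,d\nu=\int u\,\eta^\nu_{m_u}\,dQ\le\Delta .$$
Using Lemma 9 again,
$$\int u\eta\,dQ\le\tau+\int gm_u\,d\mu\le\tau+\|m_u\|_{L^2(\mu)}\le\tau+\sqrt{\Delta+\gamma}.$$
By $L^1$–$L^\infty$ duality, some $v\in V$ satisfies $\|\eta-v\|_{L^1(Q)}\le\tau+\sqrt{\Delta+\gamma}$. The excess classification error of $\operatorname{sign}v$ is
$$\int|\eta|\,\mathbf 1\{\operatorname{sign}v\ne\operatorname{sign}\eta\}\,dP\le\|\eta-v\|_{L^1(Q)}+\tau.$$
The class $\{\operatorname{sign}v:v\in V\}$ has VC dimension at most $h$. Empirical risk minimization therefore adds at most $C\sqrt{h/n}$ in expectation (Devroye and Lugosi, 2001, Chapters 3 and 4). The total is at most $CR_n^{1/4}$.

(b) Let $\epsilon$ be the bound in Theorem 5(b). Apply that result from $\nu$ to $\mu$. With (5) and (6), it gives $S_n(\mathcal H_\nu,Q)\le C(R_n+\epsilon)$. Next apply Proposition 3, and then Theorem 5(b) from $\mu$ to $\nu$ together with (6). We obtain
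$$\frac{\dim V}{n}+\sup_{\eta\in\mathcal H_\mu}\operatorname{dist}(\eta,V)^2\le C(R_n+\epsilon).$$
By (1), this bounds the risk under $Q$. Clipping does not increase the risk, and returning to $P$ adds at most $4/n\le CR_n$. ∎

**Proof of Corollary 7** We may assume that $\tau$ is below a universal constant. Put $s=(\log(1/\tau))^{-1/3}<1/2$. The distance between $\mu*\rho_t$ and $\nu*\rho_t$ is nonincreasing in $t$, and its average over $[1,2]$ is at most $\tau$. At $t=1+s$ it is therefore at most $\tau/s$.

Given $|f|\le1$, define
$$f'(z)=\int_{1+2s}^2\mathbf Ef(t,z+\xi_{t-1-2s})\,dt,$$
and regard $z$ as an input at noise level $1+2s$. Then $|f'|\le1$ and $|m_f-m_{f'}|\le2s$. Rescale time by $1+s$ and apply (4) with $\delta=s/(1+s)\ge s/2$. This gives
$$\Big|\int|m_f|\,d(\mu-\nu)\Big|\le4s+\frac{14}{\sqrt{(s/2)\log(s/\tau)}}\le Cs .$$
Identity (3) now gives the first claim. The proof of Theorem 6(b) uses the noise model only through this claim and $\|P-Q\|_1\le\tau$, so it gives the second. ∎
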